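\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Query Complexity of Projection-Free Updates\\ for Overlapping Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Frank-Wolfe update over a latent group norm ball in $\R^d$. The ball is given by a known family of $N\le d^2$ possibly overlapping groups of size at most $\tau$, each carrying the $\ell_p$ norm for a fixed $p>1$. We count quantum queries to single coordinates of the gradient. He and Lui compute the update with $O(\tau\sqrt N)$ such queries. We show that relative accuracy $\eps$ can be reached with $\tO(B)$ queries, where
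\[
B=\tau+\min\bigl\{d,\ \tau\sqrt N,\ \sqrt{\tau N/\eps},\ N^{1/4}\sqrt{d/\eps}\bigr\},
\]
and that $B/N^{o(1)}$ queries are necessary in the worst case when $\tau,N\to\infty$ and $\eps$ is bounded away from $1$. A subpolynomial loss is unavoidable: for fixed $\eps$, $N=d$ and $\tau=\lceil\sqrt d\rceil$, the complexity is $d^{3/4}\,2^{-(\log d)^{1/2+o(1)}}$. We also show that groups of size three force $\Omega(d^{4/7}/\log d)$ queries at a small constant $\eps$, compared with $O(\sqrt d)$ for the $\ell_1$ ball.
\end{abstract}

\section{Introduction}

We are concerned with the constrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\cD}f(x),\qquad
\cD=\operatorname{conv}\bigcup_{g\in\cG}\{s\in\R^d:\operatorname{supp}s\subseteq g,\ \|s\|_p\le1\},
\end{equation}
where $f$ is smooth and convex and $\cG$ is a family of $N$ subsets of $[d]$, each of size at most $\tau$. The set $\cD$ is the unit ball of the \emph{latent group norm} \cite{OJV,Jag}. Singleton groups give the $\ell_1$ ball, and disjoint groups with $p=2$ give the group lasso. The norm was introduced to handle groups that overlap. The Frank-Wolfe (FW) method avoids projecting onto $\cD$, since its update only needs the group on which the gradient has the largest dual norm.

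He and Lui \cite[Theorem 6]{HL} find this group by quantum maximum finding, using $O(\tau\sqrt N)$ evaluations of gradient coordinates. Their algorithm makes no use of overlap. The standard lower bound, which composes search with counting, requires disjoint groups and hence $\tau N\le d$. When $\tau N$ is much larger than $d$, one coordinate carries information about many groups. This leads to our question:

\emph{How much can a quantum Frank-Wolfe update gain from the overlap of the groups?}

The closest earlier work concerns Boolean formulas with shared inputs. Childs, Kimmel and Kothari \cite{CKK} evaluate a formula with $d$ inputs and $N$ gates with $O(N^{1/4}\sqrt d)$ queries. Their nearly matching lower bound needs depth three, whereas an FW update is a maximum of sums and resembles depth two. For depth two and $N=d$ they prove $\widetilde\Omega(d^{5/9})$; see also \cite{BKT}. Sherstov \cite{She} proves $\Omega(d^{1-\delta})$ for constant-width DNFs of some polynomial size. For the update we need hard instances that have few groups, small groups and a multiplicative gap at the same time.

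\textbf{Contributions.} Our results count queries to gradient coordinates, for a known family $\cG$ and a fixed $p>1$. For $N\le d^2$ and relative accuracy $\eps$, put $\tau_*=\min\{\tau,d/\sqrt N\}$ and
\begin{equation}\label{eq:B}
B=\tau+\sqrt N\min\bigl\{\tau_*,\sqrt{\tau_*/\eps}\bigr\}
=\tau+\min\bigl\{d,\tau\sqrt N,\sqrt{\tau N/\eps},N^{1/4}\sqrt{d/\eps}\bigr\}.
\end{equation}

Upper bounds:
\begin{itemize}
\item The update can be computed with $\tO(B)$ queries (Theorem~\ref{thm:upper}). The last term of the minimum is the new one. It shows that groups larger than $d/\sqrt N$ do not make the search harder.
\item For fixed $\eps$, this term can be divided by a further $2^{\Omega(\sqrt{\log N})}$ (Theorem~\ref{thm:fast}).
\end{itemize}

Lower bounds, for $\eps$ bounded away from $1$:
\begin{itemize}
\item When $\tau,N\to\infty$, some family requires $B/N^{o(1)}$ queries (Theorem~\ref{thm:lower}). For $\tau\ge\log N$ the loss is $2^{O(\sqrt{\log N\log\log N})}$. By Theorem~\ref{thm:fast}, this is best possible apart from the $\log\log N$ in the exponent.
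\item If $C\log N\le\tau\le dN^{-1/2-\delta}$ for a large constant $C$ and a fixed $\delta>0$, the loss is only polylogarithmic. In this range the bound of He and Lui is optimal up to logarithms whenever $\eps\le1/\tau$.
\item For fixed $\tau\ge3$ and small constant $\eps$, some family of at most $d^4$ groups requires $\widetilde\Omega(d^{(\tau+2)/(\tau+6)})$ queries. For $\tau=3$ we obtain the exponent $4/7$ (Theorem~\ref{thm:const}).
\end{itemize}

The hard objectives are linear, so the lower bounds hold for every algorithm that solves \eqref{eq:problem} from gradient coordinates, whether or not it is an FW method. They do not restrict function value queries at dense points, and our upper bounds do not count gates (Appendix~\ref{sec:model}).

Table~\ref{tab} compares the bounds. Section~\ref{sec:pre} fixes the model, Sections~\ref{sec:upper} and~\ref{sec:lower} give the algorithms and the lower bounds, and Section~\ref{sec:end} lists open questions. Appendix~\ref{sec:ext} treats groups of constant size and further related work. Appendix~\ref{sec:proofs} contains the proofs.

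\begin{table}[ht]
\centering\small
\caption{Gradient coordinate queries for one update of relative accuracy $\eps$, with $N\le d^2$ groups of size at most $\tau$. The lower bounds assume that $\eps$ is bounded away from $1$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Result}&\textbf{Query complexity}&\textbf{Condition}\\\hline
Reading the gradient&$d$&\\
Quantum FW \cite{HL}&$O(\tau\sqrt N)$&\\
Maximum finding with the sums of \cite{AGN}&$\tO(\tau+\sqrt{\tau N/\eps})$&\\
\textbf{Theorem \ref{thm:upper}}&$\tO(\tau+N^{1/4}\sqrt{d/\eps})$&\\
\textbf{Theorem \ref{thm:fast}}&$\tO(\tau+N^{1/4}\sqrt d\,2^{-\Omega(\sqrt{\log N})})$&$\eps$ fixed\\\hline
\textbf{Theorem \ref{thm:lower}(i)}&$\ge B\,2^{-O(\sqrt{\log N\log\log N})}$&$\tau\ge\log N$\\
\textbf{Theorem \ref{thm:lower}(ii)}&$\widetilde\Omega(B)$&$C\log N\le\tau\le dN^{-1/2-\delta}$\\
\textbf{Theorem \ref{thm:const}}&$\Omega(d^{4/7}/\log d)$&$\tau=3$, $N\ge d^{12/7}$, $\eps$ small\\\hline
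\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Assumptions for the Update Problem}

Fix $p\in(1,\infty]$ and let $1/p+1/q=1$. Logarithms are binary, and $\tO$ and $\widetilde\Omega$ hide powers of $\log d$. We write $y(I)=\sum_{i\in I}y_i$. The degree $\deg(i)$ is the number of groups that contain $i$, and coordinates of degree zero are deleted.

\begin{assumption}\label{asmp}
The family $\cG$ is known. The gradient $c\in\R^d$, whose entries are finite bit strings, is accessed through the unitary $U_\nabla:\ket i\ket a\mapsto\ket i\ket{a\oplus c_i}$.
\end{assumption}

This is the gradient circuit of \cite[Lemma 3]{HL} at the current iterate. The dual norm of $c$ is $\|c\|_\cG^*=\max_g\|c_g\|_q$, where $c_g$ is the restriction of $c$ to $g$. An \emph{$\eps$-update} is a point $s\in\cD$ with
\[
\langle s,c\rangle\le-(1-\eps)\|c\|_\cG^*.
\]
Let $\QQ=\QQ(d,N,\tau,\eps)$ be the number of queries needed to output an $\eps$-update with probability $2/3$ for every $c$, maximized over families of at most $N$ groups of size at most $\tau$ on at most $d$ coordinates. Theorems~\ref{thm:upper}, \ref{thm:fast} and~\ref{thm:lower} assume $1\le\tau\le d$ and $4\le N\le d^2$. For larger $N$, the upper bound $d$ and the lower bound for $N=d^2$ still apply.

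\subsection{Quantum Subroutines and the Adversary Bound}

\begin{lemma}\label{lem:tools}
The following tasks can be performed with bounded error.
\begin{itemize}
\item[(a)] \cite{DHHM} The $h$ largest of $d$ values can be found with $O(\sqrt{dh})$ queries.
\item[(b)] \cite[Theorem 12]{BHMT} If $0\le y_i\le u_i$ on $I$ and $u$ is known, then $O(T)$ queries estimate $y(I)$ within $2\pi\sqrt{y(I)u(I)}/T+\pi^2u(I)/T^2$.
\item[(c)] \cite[Theorem 2.4]{CdW} If each of $N$ values can be estimated within $\eta$ with $T$ queries, then $O(T\sqrt N\log 2N)$ queries find an index whose value is within $2\eta$ of the maximum. The procedure does not need to know $\eta$.
\end{itemize}
\end{lemma}

Part (b) is amplitude estimation for the experiment that draws $i$ with probability $u_i/u(I)$ and accepts with probability $y_i/u_i$. We reduce failure probabilities by repetition without further comment.

For a function $F$ on a set of strings over a finite alphabet, $Q(F)$ denotes its bounded-error quantum query complexity.

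\begin{lemma}[\cite{HLS,LMRSS,Kim}]\label{lem:adv}
(a) Up to constant factors, $Q(F)$ is the least $C$ for which there are vectors $u_{x,i},v_{z,i}$ such that, for all inputs $x,z$,
\[
\sum_{i:x_i\ne z_i}\langle u_{x,i},v_{z,i}\rangle=\mathbf 1[F(x)\ne F(z)],\qquad
\sum_i\|u_{x,i}\|^2\le C,\qquad\sum_i\|v_{z,i}\|^2\le C.
\]
If $F$ is Boolean, it suffices to consider $F(x)=0$ and $F(z)=1$.

(b) The block composition of partial Boolean functions satisfies $Q(F\circ G)=\Omega(Q(F)Q(G))$.
\end{lemma}

\section{Quantum Frank-Wolfe Updates over Overlapping Groups}\label{sec:upper}

Put $y_i=|c_i|^q$ and $\OPT=\max_gy(g)$. It is enough to find a group with $y(g)\ge(1-\eps)\OPT$. Reading this group takes at most $\tau$ queries, and the minimizer of $\langle s,c\rangle$ over its $\ell_p$ ball is an $\eps$-update.

\subsection{Quantum Frank-Wolfe with Degree Pruning}

Since $\sum_i\deg(i)y_i\le N\cdot\OPT$, few coordinates have both a large value and a large degree. Algorithm~\ref{alg} learns these first. This gives a cap on every other entry, and the caps make the group sums cheap to estimate. The algorithm combines the pruning of high-degree inputs in \cite{CKK} with the summation method of \cite{AGN}.

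\begin{algorithm}[ht]
\caption{Quantum Frank-Wolfe Update with Degree Pruning}\label{alg}
\begin{algorithmic}[1]
\State Let $h=\lceil\sqrt N/\eps\rceil$. If $h\ge d$, read $c$ and return an exact update.
\State Find and read the set $H$ of the $h$ largest values $\deg(i)y_i$. Let $v$ be the least of them.
\State Let $\zeta_g=\sum_{i\in g}1/\deg(i)$, and let $T_g\ge1$ be the least power of two with $T_g\ge(20/\eps)\sqrt{N\zeta_g/h}$.
\For{each class of groups with the same value of $T_g$}
\State Run maximum finding on $y(g)$, estimating $y(g\setminus H)$ by Lemma~\ref{lem:tools}(b) with $u_i=v/\deg(i)$ and $T=T_g$.
\EndFor
\State Read the winner of each class, and return the update given by the best one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum FW update with degree pruning]\label{thm:upper}
For every $\eps\in(0,1)$, we have $\QQ=\tO(B)$.
\end{theorem}

See Appendix~\ref{pf:upper} for the proof.

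\textbf{Convergence Analysis.} Suppose that $f$ has curvature constant $C_f$ and that $\|\nabla f\|_\cG^*\le\Gamma$ on $\cD$. With $\eps$-updates and steps $\gamma_t=2/(t+2)$, the optimality gaps satisfy $h_{t+1}-\eps\Gamma\le(1-\gamma_t)(h_t-\eps\Gamma)+\gamma_t^2C_f/2$. The induction of \cite[Theorem 1]{Jag} then gives $h_t\le2C_f/(t+2)+\eps\Gamma$ for $t\ge1$.

\subsection{Quantum Frank-Wolfe with Filtered Search}

Algorithm~\ref{alg} still searches through all groups. One can instead filter the groups by tests that involve only $j$ coordinates, so that $g$ survives at a rate of about $(y(g)/\OPT)^j$. The next lemma shows that such a filter adds to the cost of the search but does not multiply it.

\begin{lemma}[Filtered search]\label{lem:filter}
Let $F_1,\dots,F_n$ be functions on a common set of inputs with $Q(F_i)\le\Lambda$, and suppose $2j\lceil n^{j/(j+1)}\rceil\le n$. We are given finitely many \emph{tickets}. A ticket $t$ has a set $A_t\subseteq[n]$ of size $j$, and the values $(F_i)_{i\in A_t}$ determine whether it \emph{passes}. It also has Boolean functions $E_t,G_t$ with $Q(E_t)\le a_t$ and $Q(G_t)\le b_t$. It \emph{wins} if it passes and $E_t=G_t=1$. Suppose that on every input
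\[
\sum_{t\text{ passes}}a_t^2\le X^2,\qquad
\sum_{t\text{ passes},\,E_t=1,\,G_t=0}b_t^2\le Y^2.
\]
Then $O(\Lambda jn^{j/(j+1)}+X+Y)$ queries decide whether some ticket wins.
\end{lemma}

In our application $n$ is close to $\sqrt N$. The first term saves a factor $N^{\Theta(1/j)}$ and the other two save $2^{\Theta(j)}$, which suggests $j\approx\sqrt{\log N}$.

\begin{theorem}[Quantum FW update with filtered search]\label{thm:fast}
For every fixed $\eps\in(0,1)$,
\[
\QQ=\tO\bigl(\tau+N^{1/4}\sqrt d\cdot2^{-\eps\sqrt{\log N}/32}\bigr).
\]
\end{theorem}

The proofs are in Appendices~\ref{pf:filter} and~\ref{pf:fast}.

\section{Quantum Lower Bounds over Overlapping Groups}\label{sec:lower}

\subsection{Lower Bound for a Planted Group}

Let $\mathcal H$ be a list of $m$ subsets of $[n]$, each of size $k$, and let $\ell\le k$. The partial function $\mathrm{Gap}_{\mathcal H,\ell}$ on $x\in\{0,1\}^n$ equals $1$ if some $M\in\mathcal H$ has $x(M)=k$, and equals $0$ if every $M\in\mathcal H$ has $x(M)<\ell$.

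\begin{theorem}[Planted group]\label{thm:plant}
There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $0<\rho\le1/2$, and let $n,m,r,k,j,\ell$ be positive integers with $j,\ell\le k\le n$ and
\begin{align*}
&\text{(a) }\log m\le r\le c_0\rho n/k^2,&&\text{(b) }m(4kr/n)^j\le r,\\
&\text{(c) }r^2(k^2/\rho)^j\log n\le c_0m,&&\text{(d) }m(k\rho)^\ell\le c_0.
\end{align*}
Then some list $\mathcal H$ has $Q(\mathrm{Gap}_{\mathcal H,\ell})=\Omega(r/\sqrt\rho)$.
\end{theorem}

\textbf{Planting.} We take a random list and a random string of density $\rho$, and set the bits of one group $M$ to $1$. In the Fourier expansion of the state of the algorithm, a set $S$ plays the role of the positions read so far. Planting has a controlled effect on the components with $|S\cap M|<j$, so we cut off the others.

\textbf{Stable closure.} A sharp cutoff is too costly, because one query can carry many overlapping groups across the threshold. The cutoff must anticipate this and move gradually. We obtain such a cutoff from a concave maximization over sparse vectors.

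\begin{lemma}[Stable closure]\label{lem:closure}
Let $\mathcal E$ be a list of nonempty subsets of $[n]$ and let $K>0$. Suppose that every $U\subseteq[n]$ with $|U|\le4r$ contains at most $K|U|$ members of $\mathcal E$. Then there are vectors $w(S)\in[0,1]^{\mathcal E}$, for $|S|\le r$, such that
\begin{itemize}
\item[(i)] $w(S)$ has at most $2K|S|$ nonzero entries;
\item[(ii)] $w_e(S)=1$ whenever $e\subseteq S$;
\item[(iii)] $\|w(S\cup\{i\})-w(S)\|_2^2\le4K$ whenever $|S|<r$.
\end{itemize}
\end{lemma}

The proofs are in Appendices~\ref{pf:closure} and~\ref{pf:plant}.

\subsection{Lower Bound for the Frank-Wolfe Update}

Fix $\eps_0\in(0,1)$ and put $\kappa=\lceil(2/(1-\eps_0))^q\rceil$. Constants in the remaining lower bounds may depend on $q$ and $\eps_0$. Replacing each bit by a counting problem on $b$ coordinates brings in the accuracy.

\begin{lemma}\label{lem:reduce}
Let $0<\eps\le\eps_0$.
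\begin{itemize}
\item[(a)] $\QQ(\tau,1,\tau,\eps)=\Omega(\tau)$.
\item[(b)] If $k\ge\kappa\ell$, then for every list $\mathcal H$ as above and every integer $b\ge1$,
\[
\QQ(nb,m,kb,\eps)=\Omega\bigl(Q(\mathrm{Gap}_{\mathcal H,\ell})\min\{b,\sqrt{b/\eps}\}\bigr).
\]
\end{itemize}
\end{lemma}

\begin{theorem}[Lower bound over the latent group norm ball]\label{thm:lower}
There is a constant $C$ such that the following hold for $0<\eps\le\eps_0$.
\begin{itemize}
\item[(i)] $\QQ=\Omega\bigl(B\cdot N^{-C/\sqrt\tau}\cdot2^{-C\sqrt{\log N\log\log N}}\bigr)$.
\item[(ii)] If $\delta>0$ and $C\log N\le\tau\le dN^{-1/2-\delta}$, then $\QQ\ge B/(\log N)^{O_\delta(1)}$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{pf:reduce} and~\ref{pf:lower}. Setting $N=d$ in Theorems~\ref{thm:fast} and~\ref{thm:lower}(i) shows that the complexity need not be a power of $d$ times a polylogarithm.

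\begin{corollary}
For fixed $\eps\in(0,1)$ and $\sqrt d\le\tau\le d^{2/3}$, as $d\to\infty$,
\[
d^{3/4}\,2^{-O(\sqrt{\log d\log\log d})}\le\QQ(d,d,\tau,\eps)\le d^{3/4}\,2^{-\Omega(\sqrt{\log d})}.
\]
\end{corollary}

\section{Conclusion and Future Work}\label{sec:end}

For growing group size and $\eps$ bounded away from $1$, formula \eqref{eq:B} gives the coordinate query complexity of the latent group update up to a subpolynomial factor. A factor of this kind is present in the true answer.

Three questions remain. Our bounds on that factor differ by $\sqrt{\log\log N}$ in the exponent. For constant $\tau$ we do not determine the exponent of $d$. Finally, our lower bounds use a single gradient, and we do not know how far queries can be shared between the rounds of the FW method.

\appendix

\section{Extension and Discussion}\label{sec:ext}

\subsection{Groups of Constant Size}

\begin{theorem}[Lower bound for constant group size]\label{thm:const}
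Fix $\tau\ge3$ and $0<\eps\le1/(2q\tau)$. Then $\QQ(d,d^4,\tau,\eps)=\Omega(d^{e_\tau}/\log d)$, where
\[
e_\tau=1-\frac{\tau}{\lfloor(\tau+3)^2/4\rfloor-2}\ge\frac{\tau+2}{\tau+6}.
\]
For $\tau=3$ we have $e_3=4/7$, and at most $d^{12/7}$ groups are needed.
\end{theorem}

The proof is in Appendix~\ref{pf:const}.

\subsection{Discussion of the Access Model}\label{sec:model}

The latent group algorithm of \cite{HL} uses the function value oracle only to form finite differences, so it is an algorithm in the model of Assumption~\ref{asmp}. Our algorithms can be run on the same finite differences, with $O(1)$ function values per query.

Conversely, the value of $f(x)=\langle c,x\rangle$ at a point with at most $a$ nonzero coordinates can be computed with $2a$ calls to $U_\nabla$. For such value queries our lower bounds hold after division by $2a$. Some restriction of this kind is necessary. With dense query points, Jordan's method returns the whole gradient from $O(1)$ function values, at the price of at least $d$ gates \cite[Appendix A.1]{HL}.

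\subsection{Extended Related Works}

Chen and de Wolf \cite{CdW} gave a quantum FW algorithm and a lower bound for the lasso, where no overlap occurs. For $\tau=2$, the exact update problem contains graph collision, for which \cite{GC} proves $\Omega(\sqrt{d\log d})$. The subgraph detection bounds of \cite{GZ,C4} give exponents above $1/2$ for particular families of groups of constant size at least four.

The proof of Theorem~\ref{thm:plant} works in the Fourier picture behind Zhandry's compressed oracle \cite{Zha}. Gilani and Zhou \cite{GZ}, adapting an argument of Belovs, combine this picture with a randomly planted certificate, and theirs is the closest method to ours. Cutoffs that move little in $\ell_2$ when one position is added are the dual learning graphs of Belovs and Rosmanis \cite{BR}. Our addition is Lemma~\ref{lem:closure}, which produces such cutoffs from local sparsity alone. It is a fractional and stable version of the closure used for expanders in proof complexity \cite{AHI}.

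The proof of Lemma~\ref{lem:filter} is an adaptive learning graph \cite{BL} with subroutines on its arcs, as in \cite{CLM}. Its first stage is the learning graph form of Ambainis's walk \cite{Amb07}.

\section{Proof Detail}\label{sec:proofs}

We use the Chernoff bound in the form $\Pr[Z\ge t]\le2^{-t}$, valid for a binomial variable $Z$ and $t\ge6\E Z$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Reading $c$ costs $d$ queries, and maximum finding with exact group sums costs $\tO(\tau\sqrt N)$.

Consider Algorithm~\ref{alg}. If $h\ge d$, its cost is $d\le\sqrt{dh}$. Let $h<d$. The caps $u_i$ are valid outside $H$, and
\[
hv\le\sum_i\deg(i)y_i=\sum_gy(g)\le N\cdot\OPT.
\]
Hence $u(g\setminus H)\le v\zeta_g\le(N\zeta_g/h)\OPT$. By Lemma~\ref{lem:tools}(b), each estimate has error at most
\[
(2\pi\eps/20+\pi^2\eps^2/400)\OPT\le\eps\,\OPT/2.
\]
By Lemma~\ref{lem:tools}(c), the class of an optimal group has a winner of value at least $(1-\eps)\OPT$.

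Since $\sum_g\zeta_g\le d$ and $N/\eps^2\le h^2\le dh$, we have
\[
\sum_gT_g^2=O\bigl(N+Nd/(h\eps^2)\bigr)=O(dh).
\]
In particular there are $O(\log d)$ classes. A class of $N'$ groups with parameter $T$ costs $\tO(\sqrt{N'T^2})=\tO(\sqrt{dh})$. Finding $H$ costs $O(\sqrt{dh})$, and reading the winners costs $\tO(\tau)$. The total is $\tO(\tau+N^{1/4}\sqrt{d/\eps})$.

Finally, apply the same estimator to the family that consists of one group $g$. It estimates $y(g)$ within $\eps y(g)/2$ using $O(\sqrt{\tau/\eps})$ queries, which is the bound of \cite{AGN}. Using this estimator in Lemma~\ref{lem:tools}(c) gives $\tO(\tau+\sqrt{\tau N/\eps})$. \qed

\subsection{Proof of Lemma \ref{lem:filter}}\label{pf:filter}

Let $R=\lceil n^{j/(j+1)}\rceil$ and write $F_S=(F_i)_{i\in S}$. We define three kinds of \emph{arcs}. Each arc $e$ evaluates a function $F_e$ and has a record $\mathrm{rec}_e$.
\begin{enumerate}
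\item For $|S|<R+j$ and $i\notin S$, the arc $(S,i)$ evaluates $F_i$, has record $F_S$, and is always active.
\item For $|S|=R+j$ and $A_t\subseteq S$, the arc $(S,t,E)$ evaluates $E_t$, has record $F_S$, and is active if $t$ passes.
\item For the same $S$ and $t$, the arc $(S,t,G)$ evaluates $G_t$, has record $(F_S,E_t)$, and is active if $t$ passes and $E_t=1$.
\end{enumerate}
The record determines whether an arc is active. Arcs of the second or third kind whose function is constant are omitted.

For an input $z$ with a winning ticket $t$, consider the following random path. It adds $R$ distinct uniformly random elements of $[n]\setminus A_t$ to $S$, then adds the elements of $A_t$ in a fixed order, and then evaluates $E_t$ and $G_t$. Let $\pi_z(e)$ be the probability that it uses $e$. Let $u^e,v^e$ be the vectors of Lemma~\ref{lem:adv}(a) for $F_e$. For an input $x$ without a winning ticket, and weights $\omega_e>0$, put
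\[
u_{x,i}=\bigoplus_e\mathbf 1[e\text{ active on }x]\sqrt{\omega_e}\,\ket{\mathrm{rec}_e(x)}\otimes u^e_{x,i},\qquad
v_{z,i}=\bigoplus_e\frac{\pi_z(e)}{\sqrt{\omega_e}}\ket{\mathrm{rec}_e(z)}\otimes v^e_{z,i}.
\]
Every arc of the path is active on $z$. Therefore
\[
\sum_{i:x_i\ne z_i}\langle u_{x,i},v_{z,i}\rangle
=\sum_e\pi_z(e)\,\mathbf 1[\mathrm{rec}_e(x)=\mathrm{rec}_e(z),\ F_e(x)\ne F_e(z)].
\]
Along a path, the record of an arc consists of the values of the earlier arcs. So the indicator selects the first arc on which $x$ and $z$ differ. Such an arc exists because $t$ does not win on $x$, and the sum equals $1$.

It remains to choose the weights. Suppose that there are $P$ arcs of the first kind with $|S|=a$. On this level $\pi_z$ is uniform over $P'$ arcs, where $P'$ does not depend on $z$. With weight $1/\sqrt{PP'}$, the level contributes $O(\Lambda\sqrt{P/P'})$ to both sums of squared norms. For $a<R$, the ratio $P'/P$ is the probability that $a+1$ distinct random elements avoid $A_t$, which is at least $1-jR/n\ge1/2$. For $R\le a<R+j$,
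\[
P'=\binom{n-j}R\ge\frac12\binom nR,\qquad P\le n\Bigl(\frac nR\Bigr)^{j-1}\binom nR,
\]
so $P/P'\le2n^j/R^{j-1}\le2R^2$. These levels contribute $O(\Lambda jR)$ in total.

A ticket has $J=\binom{n-j}R$ arcs of the second kind, and we give them weight $a_t/(XJ)$. They contribute $O(\sum_{t\text{ passes}}a_t^2/X)=O(X)$ on $x$, and $O(J\cdot J^{-2}\cdot(XJ/a_t)\cdot a_t)=O(X)$ on $z$. Arcs of the third kind get weight $b_t/(YJ)$. Such an arc can be active on $x$ only if $G_t(x)=0$, so the same calculation gives $O(Y)$. Lemma~\ref{lem:adv}(a) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{pf:fast}

Put $B_0=N^{1/4}\sqrt d$ and $j=\lfloor\sqrt{\log N}/4\rfloor$. If $j=0$, Theorem~\ref{thm:upper} applies, so let $j\ge1$. We show that $\tO(\tau+e^{-\eps j/8}B_0)$ queries suffice.

The algorithm guesses three numbers $\theta,V,W$, each from a list of length $O(\log d)$. It runs every guess with the query budget derived below, reads all groups that are returned, and keeps the best. The reading costs $\tO(\tau)$, and only the correct guess needs analysis.

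\textbf{Rounding.} Find $y_{\max}=\max_iy_i$ with $O(\sqrt d)$ queries. We may assume $y_{\max}>0$. Since $y_{\max}\le\OPT\le dy_{\max}$, we can guess $\theta$ with $\theta\le\OPT\le2\theta$. Let $L=C_1\eps^{-2}\log d$ for a large constant $C_1$, let $\Delta=\theta/L$, and put
\[
z_i=\lfloor y_i/\Delta+\xi_i\rfloor,
\]
where the $\xi_i$ are independent and uniform in $[0,1)$. A query to $z$ costs two queries to $c$. The difference $z(g)-y(g)/\Delta$ is a sum of independent centered Bernoulli variables with total variance at most $2L$. By Bernstein's inequality, with probability $0.99$ its absolute value is at most $\eps L/4$ for every $g$.

Guess the integer $V=\max_gz(g)\in[1,3L]$, and let $g^*$ attain it. Call $g$ \emph{good} if $z(g)\ge(1-\eps/2)V$. Since $\OPT/\Delta\ge L$, a good group satisfies
\[
y(g)/\Delta\ge(1-\eps/2)\OPT/\Delta-\eps L/2\ge(1-\eps)\OPT/\Delta.
\]
So it suffices to find a good group.

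\textbf{Degrees.} Let $D_1=4^{-j}\sqrt N$ and $D_2=e^{\eps j/4}\sqrt N$. Call $i$ \emph{low} if $\deg(i)\le D_1$ and \emph{high} if $\deg(i)>D_2$. Since $\sum_i\deg(i)z_i\le NV$, at most $NV/D_2$ high entries are nonzero. We find all of them by Lemma~\ref{lem:tools}(a), using $\tO(\sqrt{dN/D_2})=\tO(e^{-\eps j/8}B_0)$ queries.

Let $z_\lo(g)$ be the sum of the low entries of $g$. A group has at most $V$ nonzero entries. By Lemma~\ref{lem:tools}(a) again, $z_\lo(g)$ and $z(g)$ can now be computed exactly, with bounded error, using $a_g$ and $b_g$ queries, where
\[
a_g^2=O\bigl(V|\{i\in g:i\text{ low}\}|\bigr),\qquad b_g^2=O\bigl(V|\{i\in g:i\text{ not high}\}|\bigr).
\]
Thus $\sum_ga_g^2=\tO(dD_1)$ and $\sum_gb_g^2=\tO(dD_2)$.

Assign the coordinates that are not low to $n=\lceil N/D_1\rceil$ buckets, independently and uniformly. At most $nV$ of these entries are nonzero. With probability $0.99$, every bucket has $O(d/n+\log d)$ coordinates and $O(V+\log d)$ nonzero entries. The restriction $F_i$ of $z$ to bucket $i$ can then be computed with $\Lambda=\tO(\sqrt{d/n}+1)$ queries.

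\textbf{Tickets.} Guess $W=z_\lo(g^*)$. The \emph{tests} of a group $g$ are $W$ dummy tests that always hold, together with the tests ``$z_i\ge a$'' for $a\in[V]$ and each $i\in g$ that is not low. Exactly $t_g=W+z(g)-z_\lo(g)$ of them hold.

A ticket of $g$ is an ordered $j$-tuple of its tests, and it passes if they all hold. It depends on at most $j$ buckets, which we pad to a set $A_t$ of size $j$. Put $E_t=\mathbf 1[z_\lo(g)\ge W]$ and $G_t=\mathbf 1[g\text{ is good}]$. Keep each ticket independently with probability $V^{-j}$ and discard the rest. This uses no queries.

The group $g$ keeps $(t_g/V)^j$ passing tickets in expectation. Since $t_{g^*}=V$, a winning ticket is kept with probability at least $1-1/e$. Every group has $t_g\le2V$. A group with $E_t=1$ and $G_t=0$ has $t_g\le z(g)<(1-\eps/2)V$. By Markov's inequality, with probability $0.98$ the two sums in Lemma~\ref{lem:filter} are at most
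\[
X^2=100\cdot2^j\sum_ga_g^2=\tO(2^{-j}B_0^2),\qquad
Y^2=100e^{-\eps j/2}\sum_gb_g^2=\tO(e^{-\eps j/4}B_0^2).
\]

\textbf{Search.} Apply Lemma~\ref{lem:filter} to the set of all $z\in\{0,\dots,V\}^d$ that have the high entries found above, have all group sums at most $V$, and obey the stated bounds on the buckets and on the two sums. Since $\log N\ge16j^2$, we have $n^{1/(j+1)}\ge N^{1/(4j)}\ge16^j$. This verifies the condition on $n$. Together with $\sqrt N\le B_0$, it also gives
\[
\Lambda jn^{j/(j+1)}=\tO\bigl(16^{-j}(\sqrt{dn}+n)\bigr)=\tO(4^{-j}B_0).
\]
One decision therefore costs $\tO(e^{-\eps j/8}B_0)$ queries. The hypotheses of the lemma remain true when tickets are removed. So binary search over the groups finds the owner of a winning ticket with $O(\log N)$ amplified decisions, and this owner is good. With the error of each of the three search steps reduced to $0.01$, the whole procedure succeeds with probability above $1/2$. We run it twice. \qed

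\subsection{Proof of Lemma \ref{lem:closure}}\label{pf:closure}

Let $\varphi(a)=2a-a^2$, which is strictly increasing and $2$-Lipschitz on $[0,1]$. For $u\in[0,1]^n$ put
\[
\Phi_S(u)=\sum_{e\in\mathcal E}\varphi\Bigl(\min_{i\in e}u_i\Bigr)-4K\sum_{i\notin S}u_i.
\]
Choose a maximizer $u$ of $\Phi_S$ over the compact set $\{u\in[0,1]^n:|\operatorname{supp}u|\le4r\}$, and set $w_e(S)=\min_{i\in e}u_i$.

(i) Let $U=\operatorname{supp}u$, and lower all entries in $U$ by a small $\eta>0$. The first sum drops by at most $2\eta K|U|$, and the penalty drops by $4K\eta|U\setminus S|$. Maximality gives $|U\setminus S|\le|U|/2$, so $|U|\le2|S|$. Only the members of $\mathcal E$ inside $U$ have $w_e(S)>0$.

(ii) Raising $u$ to $1$ on $S$ keeps the support size at most $3r$ and does not change the penalty. It would increase $\Phi_S$ if some $e\subseteq S$ had $w_e(S)<1$.

(iii) Let $i\notin S$ and $S'=S\cup\{i\}$. Let $u,u'$ be the maximizers for $S,S'$, and let $w,w'$ be the resulting vectors. By the proof of (i), the midpoint $\bar u=(u+u')/2$ has support size at most $4r$, so it is feasible. The minimum is concave, $\varphi$ is increasing, and $\varphi(\frac{a+b}2)=\frac{\varphi(a)+\varphi(b)}2+\frac{(a-b)^2}4$. Hence
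\[
\Phi_S(u)\ge\Phi_S(\bar u)\ge\tfrac12\Phi_S(u)+\tfrac12\Phi_S(u')+\tfrac14\|w-w'\|_2^2.
\]
So $\Phi_S(u)-\Phi_S(u')\ge\frac12\|w-w'\|_2^2$, and likewise $\Phi_{S'}(u')-\Phi_{S'}(u)\ge\frac12\|w-w'\|_2^2$. Adding the two inequalities gives $\|w-w'\|_2^2\le4K(u_i'-u_i)\le4K$. \qed

\subsection{Proof of Theorem \ref{thm:plant}}\label{pf:plant}

\textbf{The list.} Draw $m$ independent uniform $k$-subsets of $[n]$. Each meets a fixed set $U$ in at least $a$ points with probability at most $(k|U|/n)^a$. By the Chernoff bound, the inequality
\begin{equation}\label{eq:sparse}
|\{M\in\mathcal H:|M\cap U|\ge a\}|\le6m(k|U|/n)^a+4|U|\log n
\end{equation}
fails with probability at most $n^{-4|U|}$. Since $k\sum_{u\ge1}n^{-3u}<1$, we can fix a list that satisfies \eqref{eq:sparse} for all $U$ and all $1\le a\le k$. We write $\E_M$ for the average over this list.

\textbf{The cutoffs.} Let $\mathcal E$ have one member $A$ for every pair $(M,A)$ with $M\in\mathcal H$, $A\subseteq M$ and $|A|=j$. For $|U|\le4r$, condition (b) gives $m(k|U|/n)^j\le|U|/4$. By \eqref{eq:sparse}, Lemma~\ref{lem:closure} applies with $K=6k^j\log n$. Define
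\[
\alpha_M(S)=1-\max_Aw_{(M,A)}(S)\quad\text{if }|S|\le r,\qquad\alpha_M(S)=0\quad\text{if }|S|>r.
\]
Then $\alpha_M(\emptyset)=1$, and $\alpha_M(S)=0$ whenever $|S\cap M|\ge j$. Writing $S\oplus i$ for the symmetric difference of $S$ and $\{i\}$, we also have
\begin{align}
\E_M(1-\alpha_M(S))^2&\le2Kr/m&&\text{for }|S|\le r,\label{eq:near}\\
\E_M(\alpha_M(S\oplus i)-\alpha_M(S))^2&\le4K/m&&\text{for }|S|<r.\label{eq:lip}
\end{align}
Put $\lambda=k/\rho\ge2$. Condition (c) says that
\begin{equation}\label{eq:small}
K\lambda^j/m\le6c_0/r^2.
\end{equation}

\textbf{The Fourier expansion.} Suppose that an algorithm computes $\mathrm{Gap}_{\mathcal H,\ell}$ with $T\le r/(12\sqrt\rho)$ phase queries. Its states satisfy $\psi_{t+1}(x)=U_{t+1}\mathcal O_x\psi_t(x)$, where $\psi_0$ does not depend on $x$ and $\mathcal O_x=P_0+\sum_{i=1}^n(-1)^{x_i}P_i$. The $P_i$ are orthogonal projectors that sum to the identity.

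Let the bits of $x$ be independent with mean $\rho$. For a vector-valued function $\phi$, put $\|\phi\|^2=\E_x\|\phi(x)\|^2$ and expand $\phi=\sum_S\widehat\phi(S)\chi_S$ in the orthonormal basis
\[
\chi_S(x)=\prod_{i\in S}\frac{x_i-\rho}{\sqrt{\rho(1-\rho)}}.
\]
With $\beta=2\sqrt{\rho(1-\rho)}$, a direct calculation gives
\begin{equation}\label{eq:query}
(-1)^{x_i}\chi_S=\pm(1-2\rho)\chi_S-\beta\chi_{S\oplus i}.
\end{equation}
So the operator $(\mathcal O\phi)(x)=\mathcal O_x\phi(x)$ is the sum of a part that preserves $S$ and a part of norm at most $\beta$ that changes $|S|$ by one. Let $\nu_{t,a}$ be the norm of the component of $\psi_t$ on $|S|\ge a$. Then $\nu_{t+1,a}\le\nu_{t,a}+\beta\nu_{t,a-1}$, and so $\nu_{t,a}\le\binom ta\beta^a$. For $t\le T$, condition (a) gives
\begin{equation}\label{eq:tail}
\nu_{t,r}^2\le(eT\beta/r)^{2r}\le4^{-r}\le1/m.
\end{equation}

Let $x^M$ be $x$ with the bits in $M$ set to $1$. Define the planting and cutoff operators
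\[
(R_M\phi)(x)=\phi(x^M),\qquad C_M\phi=\sum_S\alpha_M(S)\widehat\phi(S)\chi_S.
\]
The coefficients of $R_M\phi$ vanish on sets that meet $M$. On a set $S$ disjoint from $M$, the coefficient is $\sum_{A\subseteq M}(\frac{1-\rho}\rho)^{|A|/2}\widehat\phi(S\cup A)$. Since $\sum_{A\subseteq M}k^{-|A|}\le e$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:plant}
\|R_M\phi\|^2\le e\sum_S\lambda^{|S\cap M|}\|\widehat\phi(S)\|^2.
\end{equation}
We show that $R_MC_M\psi_T$ is close to both $R_M\psi_T$ and $\psi_T$. All implied constants below are absolute.

\textbf{Comparison with the planted run.} By \eqref{eq:query},
\[
[C_M,\mathcal O]\psi_t=-\beta\sum_{i\ge1}\sum_S\bigl(\alpha_M(S\oplus i)-\alpha_M(S)\bigr)P_i\widehat\psi_t(S)\chi_{S\oplus i}.
\]
The terms of this sum are mutually orthogonal, and every nonzero term has $|(S\oplus i)\cap M|\le j$. Apply \eqref{eq:plant}, then use \eqref{eq:lip} for $|S|<r$ and \eqref{eq:tail} for $|S|\ge r$. With \eqref{eq:small} we obtain
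\[
\E_M\|R_M[C_M,\mathcal O]\psi_t\|^2\le e\lambda^j\beta^2\,\frac{4K+1}m=O(c_0\rho/r^2).
\]
Let $\delta_t=C_M\psi_t-\psi_t$, so that $\delta_0=0$. Since $C_M$ commutes with $U_{t+1}$,
\[
\delta_{t+1}=U_{t+1}\mathcal O\delta_t+U_{t+1}[C_M,\mathcal O]\psi_t.
\]
The map $U_{t+1}\mathcal O_x$ is unitary for every $x$, including the planted strings. Hence
\[
\|R_M\delta_{t+1}\|\le\|R_M\delta_t\|+\|R_M[C_M,\mathcal O]\psi_t\|.
\]
Summing over $t$ and using Minkowski's inequality,
\begin{equation}\label{eq:one}
\E_M\|R_MC_M\psi_T-R_M\psi_T\|^2=O(T^2c_0\rho/r^2)=O(c_0).
\end{equation}

\textbf{Comparison with the unplanted run.} Let $\phi_M$ be the component of $C_M\psi_T$ on sets that meet $M$. The operator $R_M$ fixes the other component, so
\[
R_MC_M\psi_T-\psi_T=(C_M\psi_T-\psi_T)+R_M\phi_M-\phi_M.
\]
By \eqref{eq:near}, \eqref{eq:tail} and \eqref{eq:small}, the first term has mean squared norm at most $(2Kr+1)/m=O(c_0)$. By \eqref{eq:plant}, both $\|R_M\phi_M\|^2$ and $\|\phi_M\|^2$ are at most
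\[
e\sum_{|S|\le r}\mathbf 1[1\le|S\cap M|<j]\,\lambda^{|S\cap M|}\|\widehat\psi_T(S)\|^2.
\]
We average over $M$ using \eqref{eq:sparse}. Condition (a) gives $\lambda kr/n\le c_0$, so the average is at most
\[
e\sum_{a=1}^{j-1}\lambda^a\Bigl(6(kr/n)^a+\frac{4r\log n}m\Bigr)
\le6e\sum_{a\ge1}c_0^a+\frac{4e\lambda^jr\log n}m=O(c_0).
\]
Together with \eqref{eq:one}, this yields $\E_M\E_x\|\psi_T(x^M)-\psi_T(x)\|^2=O(c_0)$.

The string $x^M$ is always a $1$-input. By (d) and a union bound, $x$ is a $0$-input with probability at least $1-c_0$. In that case the acceptance probabilities differ by at least $1/3$, so $\|\psi_T(x^M)-\psi_T(x)\|\ge1/6$. This is a contradiction when $c_0$ is small enough. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}\label{pf:reduce}

(a) We use the dimension argument of \cite{FGGS}. Take one group and a uniform $c\in\{\pm1\}^\tau$, so that $\|c\|_\cG^*=\tau^{1/q}$. Fix $s$ with $\|s\|_p\le1$. By H\"older's inequality, its $\lfloor\tau/\kappa\rfloor$ entries of largest magnitude contribute at most $(1-\eps_0)\tau^{1/q}/2$ to $|\langle s,c\rangle|$. The other entries have magnitude $O(\tau^{-1/p})$. By Hoeffding's inequality, $s$ is an $\eps$-update for at most an $e^{-\Omega(\tau)}$ fraction of the vectors $c$.

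The final state of a $T$-query algorithm is a polynomial of degree at most $T$ in $c$. So all final states lie in a space of dimension at most $D=\sum_{a\le T}\binom\tau a$. On this space the traces of the measurement operators sum to at most $D$, and the average success probability is at most $De^{-\Omega(\tau)}$. This forces $T=\Omega(\tau)$ for large $\tau$. For every $\tau$ one query is needed, because $c$ and $-c$ have no common update.

(b) Define the integer $\theta\ge0$ by
\[
\theta+1=\max\bigl\{1,\min\{\lceil b/2\rceil,\lfloor1/(4q\eps)\rfloor\}\bigr\}.
\]
Encode the bit $x_i$ by a block of $b$ bits of weight $\theta+x_i$, and let $c$ be the concatenation of the blocks. By the basic adversary method \cite{Amb02}, decoding a block takes $\Omega(\sqrt{(\theta+1)(b-\theta)})=\Omega(\min\{b,\sqrt{b/\eps}\})$ queries. By Lemma~\ref{lem:adv}(b), the claimed expression is a lower bound for computing $\mathrm{Gap}_{\mathcal H,\ell}(x)$ from $c$.

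Let the group $g_M$ be the union of the blocks in $M$. Then $\|c_{g_M}\|_q^q=k\theta+x(M)$. Run an update algorithm and, without further queries, write its output as a convex combination $\sum_M\mu_Ms_M$ of points in the group balls. Draw $M$ from $\mu$, read its $kb$ coordinates, and accept if $x(M)\ge\ell$. This procedure never accepts a $0$-input.

On a $1$-input, $\|c\|_\cG^*=(k(\theta+1))^{1/q}$. A group with $x(M)<\ell$ has norm at most $(1-\eta)\|c\|_\cG^*$, where
\[
(1-\eta)^q=\frac{\theta+1/\kappa}{\theta+1}.
\]
Since $-\langle s,c\rangle\le\sum_M\mu_M\|c_{g_M}\|_q$, an $\eps$-update gives such groups total weight at most $\eps/\eta$. If $\theta=0$, then $\eta\ge(1+\eps_0)/2$. If $\theta\ge1$, then $\eta\ge1/(2q(\theta+1))\ge2\eps$. In both cases $\eps/\eta$ is bounded away from $1$, so $O(1)$ repetitions compute $\mathrm{Gap}_{\mathcal H,\ell}$. The cost is $O(\QQ(nb,m,kb,\eps)+kb)$, and part (a) absorbs the second term. \qed

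\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Lemma~\ref{lem:reduce}(a) accounts for the term $\tau$ in $B$. Since $B\le2\tau\sqrt N$, it also proves both parts for bounded $N$, and it proves (i) for bounded $\tau$ once $C$ is large. So we assume that $N$ and $\tau$ exceed a large constant.

(i) Take $n=\lfloor\sqrt N\rfloor$, $m=n^2$, and
\[
j=\Bigl\lfloor\min\Bigl\{\sqrt{\tau/\kappa},\sqrt{\frac{\log n}{\log\log n}}\Bigr\}\Bigr\rfloor,\quad
\ell=j^2,\quad k=\kappa j^2,\quad\rho=\frac{n^{-3/j^2}}k,\quad
r=\Bigl\lfloor\frac{c_0n^{1-2/j}}{k^{2j}\log n}\Bigr\rfloor.
\]
Here $j\log k=O(j\log\log n)=O((\log n)/j)$, so $r/k\ge n^{1-O(1/j)}$. Since $j$ exceeds a large constant, $r\ge\log m$. The other half of (a) holds because $3/j^2\le2/j$ and $k^{2j}\ge k^3$. Condition (b) follows from $4kr/n\le n^{-2/j}$. Condition (c) follows from $(k^2/\rho)^j=k^{3j}n^{3/j}$. For (d), we have $m(k\rho)^\ell=1/n$.

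Apply Theorem~\ref{thm:plant} and Lemma~\ref{lem:reduce}(b) with $b=\min\{\lfloor d/n\rfloor,\lfloor\tau/k\rfloor\}$. We have $nb\le d$, $m\le N$, $kb\le\tau$ and $b\ge\max\{1,\tau_*/(2k)\}$. Therefore
\[
\QQ=\Omega\bigl(n^{1-O(1/j)}\min\{\tau_*,\sqrt{\tau_*/\eps}\}\bigr).
\]
Substituting $1/j=O(1/\sqrt\tau+\sqrt{\log\log N/\log N})$ proves (i).

(ii) Take $m=N$, $n=\lfloor N^{1/2+\delta}\rfloor$, and
\[
j=\lceil1/\delta\rceil,\quad\ell=\lceil2\log N\rceil,\quad k=\kappa\ell,\quad\rho=\frac1{2k},\quad
r=\Bigl\lfloor\frac{c_0\sqrt N}{(2k^3)^{j/2}\log n}\Bigr\rfloor.
\]
Condition (a) holds for large $N$. Condition (b) follows from $4kr/n\le N^{-\delta}$, condition (c) from the choice of $r$, and condition (d) from $N2^{-\ell}\le1/N$. If $C\ge3\kappa$, then $b=\lfloor\tau/k\rfloor\ge1$, and $nb\le d$ by assumption. Theorem~\ref{thm:plant} and Lemma~\ref{lem:reduce}(b) give
\[
\QQ=\Omega\bigl((r/k)\min\{\tau,\sqrt{\tau/\eps}\}\bigr),
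\]
where $r/k\ge\sqrt N/(\log N)^{O_\delta(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:const}}\label{pf:const}

Let $d$ be large. Put $j=\lceil(\tau+1)/2\rceil\ge2$, $h=\tau-j\ge1$, and
\[
\sigma=jh+h+2j=\lfloor(\tau+3)^2/4\rfloor-2\ge\tau(\tau+6)/4.
\]
We apply Theorem~\ref{thm:plant} with
\[
n=d,\quad k=\ell=\tau,\quad\rho=d^{-2j/\sigma},\quad m=\lfloor c_0(\tau\rho)^{-\tau}\rfloor,\quad r=\lfloor\rho^{-h/2}/\log d\rfloor.
\]
Condition (d) is immediate. Condition (a) holds because $r$ grows polynomially and $r/\rho\le d^{j(h+2)/\sigma}=d^{1-h/\sigma}$. Since $2\tau+(j-1)h=\sigma$, we have $mr^{j-1}/d^j=O((\log d)^{1-j})$, which gives (b). Finally $r^2\rho^{-j}\log d=O(m/\log d)$, which gives (c). Hence some list has
\[
Q(\mathrm{Gap}_{\mathcal H,\tau})=\Omega(d^{j(h+1)/\sigma}/\log d)=\Omega(d^{1-\tau/\sigma}/\log d).
\]
Its length is $m\le d^{2j\tau/\sigma}\le d^4$, and this exponent equals $12/7$ when $\tau=3$.

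Now use the reduction in the proof of Lemma~\ref{lem:reduce}(b) with $\cG=\mathcal H$ and $c=x$. On a $1$-input, a group with $x(M)<\tau$ has norm at most $(1-1/\tau)^{1/q}\le1-2\eps$ times the maximum. An $\eps$-update gives such groups weight at most $1/2$. So $O(1)$ updates and $O(\tau)$ further queries compute $\mathrm{Gap}_{\mathcal H,\tau}$. \qed

\end{document}
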